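\documentclass[journal,twocolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{\bf Definition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\AoI}{\bar{\Delta}}

\begin{document}
\title{Age of Information in Random Access Networks: Sharp Limits of the Fixed-Point Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang, Arafa, Quek, and Poor compute the average age of information (AoI) of a static Poisson network with unit buffers from a mean-field equation for the distribution of the transmission success probability. They assert that this equation is a contraction. We determine how far the assertion holds. In terms of a load $L$ proportional to the deployment density, it holds for all path loss exponents, access probabilities and arrival rates if $L\le 1$, and the constant $1$ cannot be increased. For $L\ge 5$ it fails at every path loss exponent and access probability, on an interval of arrival rates. In the dense limit we locate both ends of the range of arrival rates with multiple solutions. The smallest predicted AoI is then linear in $L$, whereas every arrival rate with a unique solution gives an AoI of at least $\exp(hL-(1+o(1))\sqrt{vL\ln L})$, with explicit constants $h$ and $v$. This lower bound is tight. With access probability one, two solutions for the same parameters can predict a linear AoI and a tower of exponentials. All results concern the mean-field equations, not the exact queueing dynamics.
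\end{abstract}

\section{Introduction}\label{sec:intro}
The age of information (AoI) measures how old the newest update held by a receiver is \cite{Kaul}. When many links share a spectrum, their ages are coupled: an occupied buffer creates interference, and interference keeps other buffers occupied. In Poisson networks this feedback can be bounded through dominant systems \cite{Hu,Mankar}, or approximated through a fixed-point equation. Yang, Arafa, Quek, and Poor \cite{YAQP} took the second route for static networks with ALOHA and last-come first-serve with replacement (LCFS-R). Their unknown is the meta distribution \cite{Haenggi}, that is, the law of the success probability across links, and their AoI formula is an integral against it. Both \cite{YAQP} and its journal version \cite{YAQPj} state, without proof or restriction, that the equation is a contraction and can hence be solved by Picard iteration. The formula needs some such statement in order to define a number.

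The closest earlier result is due to Sun \emph{et al.} \cite{Sun}, who study highly mobile nodes. All links then have the same success probability, the equation is scalar, and it can have three roots once the load exceeds $4$. Multiple equilibria also occur in scalar approximations of uplink traffic \cite{AlAmmouri}. These results do not settle the static case, where the unknown is a whole distribution and a single nearby interferer can block a link persistently. To our knowledge, neither a proof of uniqueness nor a counterexample has been given for the equation of \cite{YAQP}.

In this paper we give both, with matching constants.
\begin{itemize}
\item The largest load at which the equation is a contraction for all other parameters is exactly $1$, a quarter of the mobile threshold. From load $5$ on, uniqueness fails for every path loss exponent and access probability, at suitable arrival rates (Theorems~\ref{thm:contr} and~\ref{thm:mult}).
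\item For fixed path loss exponent and access probability and growing density, we find the two edges of the range of arrival rates with multiple solutions (Theorem~\ref{thm:window}).
\item In the same limit, we prove a tight exponential lower bound on the AoI given by any unique solution. The linear optimum of the formula is therefore available only where the formula is ambiguous (Theorem~\ref{thm:aoi}).
\item Returning to the per-link equations behind the formula does not restore uniqueness. With access probability one, a $0$~dB threshold, weak noise and arrival rate at most $1/4$, they have uncountably many solutions at every density (Theorem~\ref{thm:link}).
\end{itemize}
Several of our tools are known. Monotone iteration is standard for distributional equations \cite{AB}, and the moment formulas are of the kind used in \cite{Haenggi,BB}. After a change of variable the equation becomes the tree recursion of a ferromagnetic two-spin system, and the derivative bound behind Theorem~\ref{thm:contr} is the classical one for such recursions \cite{Lyons}, \cite[Theorem~3.1]{GuoLu}.

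\section{System Model}\label{sec:model}
\subsection{Network and Protocol}
We use the model of \cite{YAQP}. Transmitters $X_i$ form a static Poisson point process (PPP) of density $\lambda$ in the plane. Receiver $Y_i$ lies at distance $r$ from $X_i$ in an independent uniform direction. Signals undergo Rayleigh fading and path loss with exponent $\alpha>2$. The decoding threshold is $\theta$, and $\rho$ is the ratio of transmit power to noise power.

In every slot, a transmitter receives an update with probability $\xi\in(0,1)$, which overwrites its unit buffer. An occupied transmitter sends with probability $p\in(0,1]$, and a success empties its buffer. We exclude $\xi=1$, where all buffers are always occupied and there is nothing to solve.

\subsection{Mean-Field Equations}
Put $\delta=2/\alpha$, $\nu=e^{-\theta r^\alpha/\rho}$ and $g_{ij}=(1+\|X_j-Y_i\|^\alpha/\theta r^\alpha)^{-1}$. If the queues are treated as independent, the success probabilities satisfy the \emph{per-link equations} \cite[Lemmas~2 and~3]{YAQP}
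\begin{equation}\label{eq:link}
\mu_i=\nu\prod_{j\ne i}\big(1-a(\mu_j)g_{ij}\big),\quad
a(\mu)=\frac{p\xi}{\xi+(1-\xi)p\mu}.
\end{equation}
Theorem~1 of \cite{YAQP} also treats the $\mu_j$ as i.i.d.\ marks, which is a further approximation \cite{YQP}. The result is the \emph{fixed-point equation}
\begin{equation}\label{eq:rde}
\mu\stackrel{d}{=}\nu\prod_j\Big(1-\frac{a(\mu_j)}{1+u_j^{1/\delta}}\Big).
\end{equation}
Here $\{u_j\}$ is a PPP on $(0,\infty)$ of rate $D=\lambda\pi r^2\theta^\delta$, and the $\mu_j$ are independent copies of $\mu$. The equation displayed in \cite{YAQP} is the Gil-Pelaez inversion formula for the logarithm of the right side of \eqref{eq:rde}. That variable has infinite L\'evy measure and hence no atoms, so the two forms are equivalent.

\subsection{Age of Information}
\begin{definition}
\textit{The network average AoI predicted by a solution $F$ of \eqref{eq:rde} is \cite[Theorem~2]{YAQP}
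\begin{equation*}
\AoI(F)=\frac1\xi-1+\E_F\Big[\frac{1}{p\mu}\Big].
\end{equation*}}
\end{definition}

\section{Analysis}
We first normalize the equation. We then study its solutions, and finally the ages they predict. The longer proofs are in the Appendix.

\subsection{Preliminaries}
\subsubsection{Normal form}
Let $c=\int_0^\infty(1+u^{1/\delta})^{-1}du=\pi\delta/\sin\pi\delta$, and define
\begin{equation*}
L=pcD,\qquad \kappa=\frac{p\nu(1-\xi)}{\xi},\qquad \tau=p(1-\delta).
\end{equation*}
We call $L$ the \emph{load}. As $\xi$ increases through $(0,1)$, the parameter $\kappa$ decreases through $(0,\infty)$. Note that $0<\tau<1$.

Replace $\mu$ by $x=\kappa\mu/\nu\in[0,\kappa]$, and write
\begin{equation*}
s=1/(1+x),\qquad z=\ln(\kappa/x).
\end{equation*}
Then $a(\mu)=ps$, so $s$ is the probability that the buffer is occupied. From now on $F$ denotes the law of $x$. The numbers $b_j=p/(1+u_j^{1/\delta})$ form a PPP, whose intensity measure we call $\Pi$. Equation \eqref{eq:rde} reads $F=\T F$, where
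\begin{equation}\label{eq:T}
\T F=\text{law of }\ \kappa\prod_j\Big(1-\frac{b_j}{1+x_j}\Big),\quad x_j\text{ i.i.d.}\sim F.
\end{equation}
The predicted AoI satisfies
\begin{equation}\label{eq:aoi}
p\nu\,\AoI(F)=\kappa+\kappa\,\E_F[1/x]=\kappa+\E_F[e^z].
\end{equation}

The measure $\Pi/L$ depends only on $\alpha$ and $p$. Rescaling $u$ gives, for $0\le s<1$,
\begin{equation}\label{eq:key}
\int\frac{b}{1-bs}\,\Pi(db)=L(1-ps)^{\delta-1}.
\end{equation}
Hence $\int b\,\Pi(db)=L$ and $\int b^2\,\Pi(db)=\tau L$. Integrating \eqref{eq:key} in $s$ yields
\begin{equation}\label{eq:psi}
-\!\int\!\ln(1-bs)\Pi(db)=L\psi(s),\ \ \psi(s)=\frac{1-(1-ps)^\delta}{p\delta}.
\end{equation}
The function $\psi$ is convex and vanishes at $0$. We set
\begin{equation*}
h=\frac{1-(1-p)^\delta}{p\delta},\qquad v=\frac1L\int\ln^2(1-b)\,\Pi(db).
\end{equation*}
Both constants are finite and depend only on $\alpha$ and $p$, and $h=\psi(1)>1$.

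\subsubsection{Extreme solutions}
Write $F\preceq G$ for stochastic order. Picard iteration can be started from an interference-free network ($x\equiv\kappa$) or from a saturated one ($x\equiv0$).

\begin{lemma}\label{lem:ext}
\textit{These two iterations converge weakly to solutions $F^+$ and $F^-$, respectively. Every solution $F$ satisfies $F^-\preceq F\preceq F^+$, and so $\AoI(F^+)\le\AoI(F)\le\AoI(F^-)$.}
\end{lemma}
\begin{IEEEproof}
The map $\T$ preserves $\preceq$. The two sequences are therefore monotone, and they enclose every solution. Realize the marks of all iterates as quantiles of common uniform variables, so that they converge almost surely. The logarithm of the $j$th factor in \eqref{eq:T} is at most $-\ln(1-b_j)$ in absolute value, and the sum of these bounds has mean $hL<\infty$. By dominated convergence the limits are fixed points.
\end{IEEEproof}

We write $\E^\pm$ for expectation under $F^\pm$ and use the following \emph{invariance principle}. If a weakly closed set of laws is mapped into itself by some power of $\T$, and contains the point mass at $\kappa$ (at $0$), then it contains $F^+$ (respectively $F^-$). Sets of the forms $\{\E[x]\le m\}$, $\{\E[1/x]\le y\}$ and $\{\Prob(x\le\varepsilon)\ge q\}$ are weakly closed.

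\subsubsection{Moments}
The probability generating functional of the PPP gives, for real $t$,
\begin{equation}\label{eq:mom}
\E_{\T F}[x^{-t}]=\kappa^{-t}\exp\!\int\!\E_F\big[(1-bs)^{-t}-1\big]\Pi(db).
\end{equation}

\begin{lemma}\label{lem:mom}
\textit{If $\E_F[x]\le m$, then
\begin{equation}\label{eq:m1}
\E_{\T F}[x]=\kappa e^{-L\E_F[s]}\le\kappa e^{-L/(1+m)}.
\end{equation}
If $\E_F[1/x]\le y<\infty$ and $\bar s=y/(1+y)$, then
\begin{equation}\label{eq:m2}
\E_{\T F}[1/x]\le\kappa^{-1}e^{L\bar s(1-p\bar s)^{\delta-1}}\le\kappa^{-1}e^{Ly}.
\end{equation}
Consequently,
\begin{equation}\label{eq:light}
\kappa\ge eL\ \Longrightarrow\ p\nu\,\AoI(F^+)\le\kappa+e .
\end{equation}}
\end{lemma}
\begin{IEEEproof}
For \eqref{eq:m1}, take $t=-1$ in \eqref{eq:mom} and use the convexity of $1/(1+x)$. For $t=1$, the bracket in \eqref{eq:mom} equals $bR/(1+(1-b)R)$ with $R=1/x$. This is increasing and concave in $R$, so its mean is at most $b\bar s/(1-b\bar s)$. Now \eqref{eq:key} and $\bar s/(1-\bar s)=y$ give \eqref{eq:m2}. If $\kappa\ge eL$, the set $\{\E[1/x]\le e/\kappa\}$ is thus invariant, and \eqref{eq:light} follows from \eqref{eq:aoi}.
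\end{IEEEproof}

\subsection{Transmission Success Probability}
We begin with the range in which the assertion of \cite{YAQP} can be proved. Let $W(F,G)$ be the $1$-Wasserstein distance between the laws of $z$ under $F$ and $G$. It is finite after one iteration, since $\E_{\T F}[z]\le hL$.

\begin{theorem}\label{thm:contr}
\textit{For all parameters,
\begin{equation*}
W(\T F,\T G)\le\frac{(1+3\tau)L}{4}\,W(F,G).
\end{equation*}
If $L<4/(1+3\tau)$, and in particular if $L\le1$, then \eqref{eq:rde} has a unique solution and Picard iteration converges to it geometrically.}
\end{theorem}
\begin{IEEEproof}
Let $f_b(z)=-\ln(1-b/(1+x))$ with $x=\kappa e^{-z}$. Then
\begin{equation}\label{eq:der}
f_b'(z)=\frac{bx}{(1+x)(1+x-b)}\le\frac{b}{(1+\sqrt{1-b})^2},
\end{equation}
because $x+(1-b)/x\ge2\sqrt{1-b}$. The function $(1+\sqrt{1-b})^{-2}$ is convex on $[0,1]$, so it lies below its chord $(1+3b)/4$. Use the same points $b_j$ for $\T F$ and $\T G$, and couple the marks optimally. Since the new value of $z$ is $\sum_jf_{b_j}(z_j)$, Campbell's formula gives the Lipschitz constant $\int b(1+3b)\Pi(db)/4=(1+3\tau)L/4$.
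\end{IEEEproof}

A map with two fixed points is not a contraction in any metric. The next result therefore limits every possible extension of Theorem~\ref{thm:contr}.

\begin{theorem}\label{thm:mult}
\textit{We have $F^+\ne F^-$ in each of the following cases.}

\textit{(a) $\alpha$ and $p$ are arbitrary, $L\ge5$, and $\kappa$ lies in the nonempty interval $[eL,\ e^{L-1}/(L-1)]$. Here $\E^-[x]\le\kappa e^{1-L}$.}

\textit{(b) $L>4$ is fixed, $\kappa$ is suitably chosen, and $\tau$ is small enough.}

\textit{(c) $L>1$ and $\kappa\ge eL$ are fixed, and $\tau$ is close enough to $1$. Here $\AoI(F^-)/\AoI(F^+)\to\infty$ as $\tau\to1$.}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:mult}.
\end{IEEEproof}

\begin{corollary}
\textit{Let $L^*(\alpha,p)$ be the infimum of the loads at which \eqref{eq:rde} has several solutions for some $\xi$. Then
\begin{equation*}
\frac{4}{1+3\tau}\le L^*(\alpha,p)\le5 .
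\end{equation*}
The lower bound is sharp at both ends: $L^*\to4$ as $\tau\to0$, and $L^*\to1$ as $\tau\to1$.}
\end{corollary}

\begin{remark}
\textit{For small $\tau$, interference consists of many weak terms, and the mobile threshold of \cite{Sun} reappears. The limit $\tau\to1$ means $p\to1$ and $\alpha\to\infty$. There, congestion sustains itself along a supercritical branching process of strong interferers, a mechanism that the scalar equation lacks.}
\end{remark}

For dense networks we can locate the failure of uniqueness at every $\alpha$ and $p$. Write $\ell=\sqrt{vL\ln L}$.

\begin{theorem}\label{thm:window}
\textit{Fix $\alpha>2$, $p\in(0,1]$ and $\eta\in(0,1)$. For all sufficiently large $L$, equation \eqref{eq:rde} has}

\textit{(a) exactly one solution if $\kappa<e(L-2)$;}

\textit{(b) at least two solutions if $eL\le\kappa\le e^{hL-(1+\eta)\ell}$;}

\textit{(c) exactly one solution if $\kappa\ge e^{hL-(1-\eta)\ell}$.}
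\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:window}.
\end{IEEEproof}

In our notation, the scalar equation of \cite{Sun} is $m=\kappa e^{-L/(1+m)}$, and its multiple roots persist up to $\kappa=e^{(1+o(1))L}$. The static range is exponentially wider, since $h>1$. For $p=1$ we have $h=\alpha/2$.

\subsection{Network Average AoI}
A main design conclusion of \cite{YAQP} is that a dense network should tune its arrival rate. The next theorem shows exactly how much the formula can gain by this.

\begin{theorem}\label{thm:aoi}
\textit{Fix $\alpha$, $p$ and $\nu$.}

\textit{(a) For every $L>0$,
\begin{equation*}
\frac{eL}{p\nu}\le\inf_\xi\AoI(F^+)\le\frac{e(L+1)}{p\nu},
\end{equation*}
and $\kappa=eL$ achieves the upper bound or better.}

\textit{(b) As $L\to\infty$,
\begin{equation*}
\inf_\xi\AoI(F^-)=\exp\big(hL-(1+o(1))\sqrt{vL\ln L}\big).
\end{equation*}
The same holds for the infimum over those $\xi$ at which \eqref{eq:rde} has a unique solution.}

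\textit{(c) Let $p=1$, $\kappa=eL$ and $H=\lceil\alpha/2\rceil$, and let $\exp_H$ be the $H$-fold iterated exponential. There is $c_1>0$ such that
\begin{equation*}
\exp_H(c_1L)\le\AoI(F^-)<\infty
\end{equation*}
for large $L$. If $\alpha$ is not an even integer, then also $\AoI(F^-)\le\exp_H(c_2L)$ for some constant $c_2$ and large $L$.}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:aoi}.
\end{IEEEproof}

\begin{remark}
\textit{In the dense limit, every subexponential prediction comes from an equation with several solutions. Starting the same iteration from saturation replaces it with a prediction that is at least exponential.}
\end{remark}

One might try to avoid the ambiguity by solving \eqref{eq:link} on the actual point pattern. This can fail even at loads covered by Theorem~\ref{thm:contr}.

\begin{theorem}\label{thm:link}
\textit{Let $p=1$, $\theta=1$ and $\kappa\ge2.99$. For every $\alpha>2$ and $\lambda>0$, the system \eqref{eq:link} almost surely has uncountably many solutions. Its smallest and largest solutions give different laws to the success probability of the typical link.}
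\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:link}.
\end{IEEEproof}

\section{Numerical Results}
We evaluate our bounds at the parameters of \cite{YAQP}: $\alpha=3.8$, $\theta=0$~dB, $r=0.5$~m and $\rho=107$~dB, with $p=1$. No simulation is involved. Here $\nu>0.999$ and $L\approx1.303\lambda$, with $\lambda$ in m$^{-2}$.

Theorem~\ref{thm:contr} gives uniqueness for $\lambda\le1.26$. The plots in \cite{YAQP} use $\lambda\le0.05$, where the contraction constant is below $0.04$, so the iteration behind them is justified. Theorem~\ref{thm:link} applies at those densities whenever $\xi\le1/4$. The configurations used in its proof are rare, however, and we do not claim a visible effect on those plots.

Theorem~\ref{thm:mult}(a) gives multiple solutions for $\lambda\ge3.84$. Take $L=10$ and $\kappa=10e$, that is, $\lambda\approx7.7$ and $\xi\approx0.035$. By \eqref{eq:light}, $\AoI(F^+)<30$. On the other hand $\E^-[x]\le10e^{-8}$, so Jensen's inequality gives $\E^-[x^{\delta-1}]\ge14.8$. Inequality \eqref{eq:step} below, with $t=1$ and $D>6$, then yields $\AoI(F^-)>e^{38}>10^{16}$.

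\section{Conclusion}
The fixed-point equation for static LCFS-R networks is a contraction up to load one, and no larger load works for all parameters. In dense networks it has several solutions over an exponentially wide range of arrival rates, which includes a rate that is asymptotically optimal for the formula. Wherever the solution is unique, the predicted AoI is at least exponential in the density. A dense-network prediction should therefore state which solution it uses. We have not determined the exact value of $L^*(\alpha,p)$, nor which solution, if any, is close to the AoI of the exact dynamics.

\appendices
\section{Proof of Theorem~\ref{thm:mult}}\label{app:mult}
\emph{(a)} The interval is nonempty when $L(L-1)\le e^{L-2}$. This holds at $L=5$, since $20<e^3$, and the ratio of the two sides decreases afterwards. For $m=1/(L-1)$, the right side of \eqref{eq:m1} is $\kappa e^{1-L}\le m$. The invariance principle gives $\E^-[x]\le m$, and one more use of \eqref{eq:m1} gives $\E^-[x]\le\kappa e^{1-L}$. By Jensen's inequality, $p\nu\AoI(F^-)\ge\kappa+e^{L-1}$, which exceeds the bound \eqref{eq:light}.

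\emph{(b)} Let $\varphi(s)=\ln((1-s)/s)+Ls$. Since $\varphi'(1/2)=L-4>0$, we can choose $s_1<s_2$ and $\kappa$ with $\varphi(s_1)<\ln\kappa<\varphi(s_2)$. By \eqref{eq:m1}, the set $\{\E[x]\le(1-s_2)/s_2\}$ is invariant, so $\E^-[1/x]\ge s_2/(1-s_2)$. Next,
\begin{equation*}
(1-ps_1)^{\delta-1}\le e^{\tau s_1/(1-s_1)}\to1\quad\text{as }\tau\to0 .
\end{equation*}
For small $\tau$, \eqref{eq:m2} therefore makes $\{\E[1/x]\le s_1/(1-s_1)\}$ invariant. Hence $\E^+[1/x]<\E^-[1/x]$.

\emph{(c)} Fix $d\in(1,L)$ and $u_*\in(d/L,1)$. As $\tau\to1$ we have $p\to1$, $\delta\to0$ and $D\to L$, so eventually $Du_*\ge d$. Every point $u_j\le u_*$ satisfies
\begin{equation*}
1-b_j\le\zeta:=1-p+u_*^{1/\delta},
\end{equation*}
and $\zeta\to0$. Its factor in \eqref{eq:T} is $(x_j+1-b_j)/(1+x_j)\le\min(1,x_j+\zeta)$. All other factors are at most $1$. By monotonicity, $\T^nF$ is thus stochastically dominated by the root value of the recursion
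\begin{equation*}
x_{\rm parent}=\kappa\prod_{\text{children }j}\min(1,x_j+\zeta)
\end{equation*}
on a Galton--Watson tree with Poisson$(d)$ offspring, whose vertices in generation $n$ carry i.i.d.\ values of law $F$.

Let $2q>0$ be the survival probability of this tree. Mark the vertices of generation $n$ independently with probability $q$. On survival the generation sizes tend to infinity. We can therefore fix $n$, depending only on $d$, such that at least two vertices are marked with probability at least $q$.

Put $\varepsilon=\sqrt\zeta\le1$ and $K=2\kappa$, and note that $\kappa>1$. Suppose that $\Prob_F(x\le\varepsilon)\ge q$. With probability at least $q$, two vertices of generation $n$ then have values at most $\varepsilon$. If a vertex has value at most $y$, where $y\ge\zeta$, its parent has value at most $Ky$. The last common ancestor of the two vertices thus has two children with values at most $K^n\varepsilon$. Its own value is at most
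\begin{equation*}
\kappa(2K^n\varepsilon)^2\le K^{2n+2}\zeta ,
\end{equation*}
and the root value is at most $K^{3n+2}\zeta$. This is at most $\varepsilon$ once $\zeta$ is small.

So $\{\Prob(x\le\varepsilon)\ge q\}$ is invariant under $\T^n$, and $\E^-[1/x]\ge q/\varepsilon\to\infty$. Comparing \eqref{eq:aoi} with \eqref{eq:light} completes the proof.

\section{Proof of Theorem~\ref{thm:window}}\label{app:window}
All constants, and the meaning of ``large $L$'', depend only on $\alpha$, $p$ and $\eta$. Two stochastically ordered laws coincide if some strictly monotone function has the same finite mean under both.

\emph{(a)} Let $m^\pm=\E^\pm[x]$ and $w=L/(1+m^+)$. By \eqref{eq:m1},
\begin{equation*}
\kappa\ge m^+e^{w}=(L-w)e^w/w .
\end{equation*}
For $w\le2$ the right side is at least $e(L-2)$. On $[2,L/2]$ it is nondecreasing, since its logarithmic derivative is $1-1/w-1/(L-w)\ge0$. Hence $\kappa<e(L-2)$ forces $w>L/2$, and then $m^+\le eLe^{-L/2}$.

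The function $1/(1+x)$ is $1$-Lipschitz. Using a monotone coupling and the equality in \eqref{eq:m1}, we get
\begin{equation*}
\frac{m^+-m^-}{m^+}\le\ln\frac{m^+}{m^-}\le L(m^+-m^-).
\end{equation*}
For large $L$ we have $Lm^+<1$, so $m^+=m^-$ and $F^+=F^-$.

\emph{A normal approximation.} Let $\mathcal N$ be the standard normal distribution function. If $S$ is the sum of an integrable function $f\ge0$ over a PPP with intensity measure $\Lambda$, then
\begin{equation}\label{eq:BE}
\sup_y\Big|\Prob\Big(\frac{S-\E S}{\sqrt{\operatorname{Var}S}}\le y\Big)-\mathcal N(y)\Big|
\le\frac{C\int f^3d\Lambda}{(\int f^2d\Lambda)^{3/2}}
\end{equation}
with an absolute constant $C$. This is the Berry--Esseen bound for compound Poisson sums \cite{Michel}, which extends to infinite $\Lambda$ by truncation. We use it only with $\Lambda\le\Pi$, $f(b)\le-\ln(1-b)$ and $\operatorname{Var}S\ge vL/2$. The right side is then at most $C_0/\sqrt L$ for a constant $C_0$.

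\emph{(b)} Assume only that $\ln\kappa\le hL-(1+\eta)\ell$, and put
\begin{equation*}
k=hL-(1+\tfrac\eta2)\ell,\quad q=\frac{1+C_0}{\sqrt L},\quad \varepsilon=e^{-\eta\ell/2}.
\end{equation*}
We show that $\{\Prob(z\ge k)\ge1-q\}$ is invariant. A mark with $z\ge k$ has $x\le\varepsilon$, and so $s\ge1-\varepsilon$. For $F$ in this set, the value of $z$ under $\T F$ therefore dominates the sum $S$ of $-\ln(1-(1-\varepsilon)b)$ over a PPP of intensity $(1-q)\Pi$.

By \eqref{eq:psi} and $h-\psi(1-\varepsilon)\le\varepsilon^\delta/(p\delta)$,
\begin{equation*}
\E S=(1-q)L\psi(1-\varepsilon)=hL-O(\sqrt L).
\end{equation*}
For large $L$ this gives $\E S-k\ge\ell$. Also $vL/2\le\operatorname{Var}S\le vL$, by dominated convergence. Now \eqref{eq:BE} yields
\begin{equation*}
\Prob(S<k)\le\mathcal N(-\sqrt{\ln L})+C_0/\sqrt L\le q .
\end{equation*}
The set is thus invariant and contains $F^-$. By \eqref{eq:aoi},
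\begin{equation}\label{eq:jam}
p\nu\,\AoI(F^-)\ge\kappa+\tfrac12e^{hL-(1+\eta/2)\ell}.
\end{equation}
If in addition $\kappa\ge eL$, this exceeds the bound \eqref{eq:light}, and $F^+\ne F^-$.

\emph{(c)} We show in three steps that congestion disappears under $F^-$, and then prove uniqueness. Probabilities below refer to $F^-$.

\emph{Step 1: a small fraction of links has $x\ge1$.} The variable $z$ is dominated by $-\sum_j\ln(1-b_j)$, which has mean $hL$ and variance $vL$. The event $x\ge1$ is the event $z\le\ln\kappa$. By \eqref{eq:BE},
\begin{equation*}
\Prob(x\ge1)\ge\mathcal N\big(-(1-\eta)\sqrt{\ln L}\big)-\frac{C_0}{\sqrt L}\ge\frac{\ln L}{\sqrt L}
\end{equation*}
for large $L$, since the normal term is $L^{-(1-\eta)^2/2+o(1)}$.

\emph{Step 2: at least half of the links have $x\ge1$.} We have $\E^-[s]\le1-\Prob(x\ge1)/2$ and $\psi(s)\le hs$. Campbell's formulas, applied to the fixed-point equation, give
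\begin{equation*}
\E^-[z]=L\E^-[\psi(s)]\le hL-\tfrac h2\sqrt L\ln L
\end{equation*}
and $\operatorname{Var}z\le vL$. For large $L$ it follows that $\ln\kappa-\E^-[z]\ge\frac h4\sqrt L\ln L$. Chebyshev's inequality gives $\Prob(x\ge1)\ge1/2$, and so $\E^-[s]\le3/4$.

\emph{Step 3: a negative moment is exponentially small.} For $0<t<\delta$, the integral $J_t=\int((1-b)^{-t}-1)\Pi(db)$ is finite, and $J_t/(tL)\to h$ as $t\to0$. Fix $t$ with $J_t\le\frac98thL$. By convexity in $s$,
\begin{equation*}
(1-bs)^{-t}-1\le s\big((1-b)^{-t}-1\big).
\end{equation*}
Let $y^\pm=\E^\pm[x^{-t}]$. For large $L$ we have $\ln\kappa\ge\frac{31}{32}hL$, so \eqref{eq:mom} gives
\begin{equation*}
y^+\le y^-\le\kappa^{-t}e^{3J_t/4}\le e^{-thL/8}.
\end{equation*}

\emph{Uniqueness.} Regard $(1-bs)^{-t}=e^{tf_b(z)}$ as a function of $x^{-t}$. By \eqref{eq:der}, its derivative is
\begin{equation*}
b\,(1-bs)^{-t}\,\frac{x^t}{1+x}\cdot\frac{x}{1+x-b}\le b(1-b)^{-t}.
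\end{equation*}
The $\Pi$-integral of the right side is $C_1L$ for a finite constant $C_1$. A monotone coupling and \eqref{eq:mom} now give
\begin{equation*}
\frac{y^--y^+}{y^-}\le\ln\frac{y^-}{y^+}\le C_1L\,(y^--y^+).
\end{equation*}
By Step~3, $C_1Ly^-<1$ for large $L$. Hence $y^-=y^+$ and $F^-=F^+$.

\section{Proof of Theorem~\ref{thm:aoi}}\label{app:aoi}
\emph{(a)} The upper bound is \eqref{eq:light} at $\kappa=eL$. For any solution $F$ with mean $m$, Jensen's inequality and \eqref{eq:m1} give
\begin{equation*}
p\nu\,\AoI(F)\ge\kappa\,\frac{1+m}{m}\ge(1+m)e^{L/(1+m)}\ge eL .
\end{equation*}

\emph{(b)} Fix $\eta\in(0,1)$ and let $L$ be large. If $\ln\kappa\le hL-(1+\eta)\ell$, then \eqref{eq:jam} applies. Otherwise we use $p\nu\AoI(F^-)\ge\kappa$. In both cases
\begin{equation*}
p\nu\,\AoI(F^-)\ge e^{hL-(1+\eta)\ell}.
\end{equation*}
At $\ln\kappa=hL-(1-\eta)\ell$ the solution is unique by Theorem~\ref{thm:window}(c), and \eqref{eq:light} gives $p\nu\AoI(F^-)\le\kappa+e$. Since $\eta$ is arbitrary, both claims follow.

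\emph{(c)} Let $M(t)=\E^-[x^{-t}]$, so that $\AoI(F^-)=eL(1+M(1))/\nu$. It suffices to prove the bounds for $M(1)$.

\emph{Upper bound.} Let $n$ be the least integer strictly greater than $1/\delta$, and put $\beta=1/n<\delta$. Let $\beta\le t\le1$. For $b\le1/2$ we have $(1-bs)^{-t}-1\le2b$. For $b>1/2$ we use
\begin{equation*}
(1-bs)^{-t}\le\frac{(1-s)^{\beta-t}}{(1-b)^{\beta}}\le\frac{1+x^{\beta-t}}{(1-b)^{\beta}} .
\end{equation*}
Since $\beta<\delta$, the integral of $(1-b)^{-\beta}$ over $b>1/2$ is $O(L)$. As $\kappa\ge1$, \eqref{eq:mom} gives
\begin{equation*}
\ln M(t)\le C_2L\big(1+M(t-\beta)\big)
\end{equation*}
for a constant $C_2$. Iterating $n$ times from $M(0)=1$ yields $M(1)\le\exp_n(O(L))$. If $\alpha$ is not an even integer, then $n=H$.

\emph{Lower bound.} Let $\delta<t\le1$. If $x\le1$, every $u\le x^\delta$ gives a value $b$ with $1-bs\le x+u^{1/\delta}\le2x$. Hence
\begin{align*}
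\int\big((1-bs)^{-t}-1\big)\Pi(db)&\ge Dx^\delta\big((2x)^{-t}-1\big)\\
&\ge D\big(\tfrac12x^{\delta-t}-1\big).
\end{align*}
The final bound also holds for $x>1$, where it is negative. By \eqref{eq:mom},
\begin{equation}\label{eq:step}
\ln\big(\kappa^tM(t)\big)\ge D\big(\tfrac12M(t-\delta)-1\big).
\end{equation}
Here $D=L/c$ and $\ln\kappa=1+\ln L$. For large $L$, \eqref{eq:step} therefore implies $M(t)\ge e^{M(t-\delta)}$ whenever $M(t-\delta)\ge4$.

Put $t_1=1-(H-1)\delta\in(0,\delta]$. Jensen's inequality and Theorem~\ref{thm:mult}(a) give
\begin{equation*}
M(t_1)\ge(e^{L-2}/L)^{t_1}\ge e^{t_1L/2}
\end{equation*}
for large $L$. After $H-1$ steps we obtain $M(1)\ge\exp_H(t_1L/2)$.

\section{Proof of Theorem~\ref{thm:link}}\label{app:link}
In the variables $x_i=\kappa\mu_i/\nu$, the system \eqref{eq:link} is $\mathbf x=\mathcal S(\mathbf x)$ for the monotone map
\begin{equation*}
\mathcal S(\mathbf x)_i=\kappa\prod_{j\ne i}\Big(1-\frac{g_{ij}}{1+x_j}\Big).
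\end{equation*}
As in Lemma~\ref{lem:ext}, iteration from $0$ and from $\kappa$ produces a smallest and a largest solution. Both are measurable functions of the point pattern.

\emph{Three links.} Take points $A$ and $B$ at distance $r$. Let link $1$ transmit from $A$ to $B$, and let links $2$ and $3$ transmit from $B$ to $A$. Then $g_{23}=g_{32}=1/2$, and the other four coefficients equal $1$. For these links alone,
\begin{equation*}
\mathcal S_1=\frac{\kappa x_2x_3}{(1+x_2)(1+x_3)},\quad
\mathcal S_2=\frac{\kappa x_1(x_3+1/2)}{(1+x_1)(1+x_3)},
\end{equation*}
and $\mathcal S_3$ is symmetric to $\mathcal S_2$. Put
\begin{equation*}
\mathbf x^{\rm lo}=(\kappa^{-3},\kappa^{-2},\kappa^{-2}),\quad \mathbf x^{\rm hi}=(0.59,\,0.8,\,0.8).
\end{equation*}
The bounds $\mathcal S_1<\kappa x_2x_3$ and $\mathcal S_2<\kappa x_1$ give $\mathcal S(\mathbf x^{\rm lo})<\mathbf x^{\rm lo}$ in every coordinate. For $\kappa\ge2.99$, direct evaluation gives
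\begin{equation*}
\mathcal S(\mathbf x^{\rm hi})\ge(0.5906,\,0.801,\,0.801)>\mathbf x^{\rm hi}>\mathbf x^{\rm lo}.
\end{equation*}

By continuity there is $\epsilon\in(0,1/4)$ with the following property. If the endpoints are moved by at most $\epsilon$, all six coefficients exceed $1/4$, and the two strict inequalities for $\mathcal S$ survive multiplication of each $\mathcal S_i$ by any factor in $[1-\epsilon,1]$.

\emph{Occurrence in the network.} Call three links a \emph{trap} if they lie within $\epsilon$ of a congruent copy of this configuration and, for each member $i$, the sum of $g_{ij}$ over all outside links $j$ is at most $\epsilon$. The outside links then multiply $\mathcal S_i$ by a factor in $[1-\epsilon,1]$, whatever their states. Distinct traps are disjoint, because the trap containing $i$ consists of $i$ and the links with $g_{ij}>\epsilon$.

The typical link belongs to a trap with positive probability. Indeed, take a large disk around it. With positive probability the disk contains exactly two further transmitters, suitably placed and oriented. Independently, the transmitters outside the disk meet the interference condition, for all such placements, with probability at least $1/2$. This follows from Markov's inequality and $\alpha>2$. By ergodicity, there are almost surely infinitely many traps.

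\emph{Solutions.} On each trap choose one of the two constraints $\mathbf x\le\mathbf x^{\rm lo}$ and $\mathbf x\ge\mathbf x^{\rm hi}$. Keep all coordinates in $[0,\kappa]$. The resulting product of intervals is mapped into itself by $\mathcal S$, so it contains a solution by the Knaster--Tarski theorem. Different choices give disjoint products, and hence there are uncountably many solutions.

In particular, on every trap the smallest solution is at most $\mathbf x^{\rm lo}$ and the largest is at least $\mathbf x^{\rm hi}$. At the typical link these two solutions are ordered, and they differ with positive probability. Their laws are therefore different.

\end{document}
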